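# Adaptive Minimax Block Thresholding under ρ-Mixing Errors with Two Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a regression function in the Hall–Kerkyacharian–Picard class from equispaced data whose errors are centered, ρ-mixing and of bounded variance. Normality, stationarity and summability of the mixing coefficients are not assumed. Provided that the number of irregularities stays a power of $n$ below its critical order, we determine the minimax risk up to constants for every mixing rate. It is attained by a block thresholded wavelet estimator whose thresholds are computed from the data. The estimator needs only a lower bound on two exponents of the function class, and not even this if the mixing coefficients decay at least like a negative power of the logarithm of the lag. The rate for independent errors persists exactly under Ibragimov's dyadic summability condition. For functions with jumps, we show that the power of $n$ in the hypothesis cannot be replaced by any subpolynomial factor.

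**Keywords:** Block thresholding; ρ-mixing; Adaptive estimation; Heavy tails; Minimax rates

## 1. Introduction

Consider random variables $\varepsilon_1,\varepsilon_2,\dots$ on a probability space $(\Omega,\mathcal F,P)$, and write $\mathcal N_a^b=\sigma(\varepsilon_m:a\le m\le b)$. The sequence is ρ-mixing if

$$\rho(k)=\sup_m\ \sup_{U\in L^2(\mathcal N_1^m),\ U'\in L^2(\mathcal N_{m+k}^\infty)}|\operatorname{corr}(U,U')|\to0\qquad(k\to\infty).$$

We wish to recover $g$ from

$$Y_m=g(x_m)+\varepsilon_m,\qquad x_m=m/n,\quad m=1,\dots,n. \tag{1.1}$$

The function $g$ lies in a class $\mathcal H$, defined in Section 2, whose members have smoothness $s_2$ apart from irregularities such as jumps and chirps. Throughout, $\alpha=2s_2/(2s_2+1)$.

Hall, Kerkyacharian and Picard [12] introduced $\mathcal H$ and proved that block thresholding attains the rate $n^{-\alpha}$ for independent normal errors. Cai [5] developed oracle inequalities for block rules. Doosti and Niroumand [11] stated the same rate for normal errors with $\sum_k\rho(k)<\infty$. Their threshold depends on the error variance, and their proof uses Gaussian concentration. Doosti et al. [10] treated elliptically symmetric ρ-mixing errors. These two papers are the closest to the present one.

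Other kinds of noise have also been studied. Li and Xiao [18] considered Gaussian long memory errors, and Yu et al. [22] analysed block thresholding for bounded negatively superadditive dependent errors. Caron, Dedecker and Michel [6] obtained adaptive rates for dependent Gaussian errors with penalties involving the covariance. Neumann and Leucht [19] estimated trends of bounded variation under fourth order cumulant conditions. Chesneau [7] used term-by-term thresholding with two moments in a dependent random design. Independent heavy-tailed errors were handled through local medians in [2,4].

Here we assume only that $E\varepsilon_m=0$, $E\varepsilon_m^2\le\sigma^2$ and $\rho(k)\le r_k$, where $r_k$ decreases to zero arbitrarily slowly. The number of irregularities is required to be a power of $n$ below its critical order. We prove the following.

* A modified block thresholded estimator attains the minimax rate, without any logarithmic loss and without being given $\sigma$, $(r_k)$ or the smoothness (Theorems 3.1 and 3.2). Its one tuning parameter is subject to the mild condition (3.1).
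* This rate is $n^{-\alpha}$ if and only if $\sum_jr_{2^j}<\infty$ (Corollary 3.1). Thus the rate of [11] holds with two moments in place of normality, and with $\rho(k)=O((\log k)^{-1-\eta})$, $\eta>0$, in place of $\sum\rho(k)<\infty$.
* In this generality the restriction on the irregularities cannot be relaxed (Theorem 3.3).

The main observation is that, under ρ-mixing, the noise in a block cannot be much larger than the noise at any finer level over the same interval. Every finer level therefore supplies a valid threshold, whatever signal it contains, and we take the smallest. Estimating noise from fine scales goes back to Donoho and Johnstone [9], and level-dependent thresholds for correlated noise to Johnstone and Silverman [15]. Truncation of the observations was used in [7,8]. To our knowledge, the minimum over finer levels and the resulting theorem are new.

Section 2 defines the estimator and the classes of functions and errors. Section 3 contains the theorems and their proofs.

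## 2. Preliminaries

Fix an integer $N\ge1$. Unless stated otherwise, polynomials in $x$ have degree less than $N$. Constants $C_N$ depend only on $N$. Constants $C$ may depend on all fixed parameters, but not on $n$, $g$ or the law of the errors within its class. We take $n$ sufficiently large throughout. We write $\|\cdot\|$ for the norm of $L^2[0,1]$ and $\|X\|_u=(E|X|^u)^{1/u}$.

### 2.1. Wavelet Estimators

We use a discrete version of Alpert's piecewise polynomial wavelets [1]. Put $\langle f,f'\rangle_n=n^{-1}\sum_mf(x_m)f'(x_m)$, with norm $\|f\|_n$. Let $\mathcal D_i$ consist of the intervals $(j2^{-i},(j+1)2^{-i}]$, $0\le j<2^i$. Let $\Pi_i$ be the $\langle\cdot,\cdot\rangle_n$-orthogonal projection onto the piecewise polynomials on $\mathcal D_i$.

Suppose that $I$ is dyadic, $n|I|\ge C_N$, and $I'$ is either half of $I$. Riemann sums and the equivalence of norms on polynomials give

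$$|I|\sup_I|P|^2\le C_N\|P1_{I'}\|_n^2,\qquad \|f1_I\|_n^2\le2|I|\sup_I|f|^2 \tag{2.1}$$

for every polynomial $P$ and every function $f$.

Let $\mathcal W_I$ be the space of functions that vanish off $I$, are polynomial on each half of $I$, and are $\langle\cdot,\cdot\rangle_n$-orthogonal to all polynomials. Choose an orthonormal basis $\psi_I=(\psi_{I,1},\dots,\psi_{I,N})$ of $\mathcal W_I$. By (2.1), each $\psi_{I,a}$ has supremum norm and total variation at most $C_N|I|^{-1/2}$. With $\beta_I=\langle g,\psi_I\rangle_n\in\mathbb R^N$,

$$\Pi_{i+1}g-\Pi_ig=\sum_{I\in\mathcal D_i}\beta_I\cdot\psi_I .$$

The tuning parameter $p$ is a power of 2. Set

$$q=\lceil n^{1/p}\rceil,\qquad m_i=n2^{-i},\qquad \tau_i=q\sqrt{m_i}.$$

The block length $l=2^{i_0}$ is the least power of 2 with $l\ge q^{40}$, and $i_1$ is the largest integer with $m_{i_1}\ge q^3$. Write $[y]_\tau=\max(-\tau,\min(y,\tau))$ and

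$$\hat\beta^{(i)}_J=n^{-1}\sum_m[Y_m]_{\tau_i}\psi_J(x_m).$$

For $i_0\le i<i_1$, a block at level $i$ consists of the $l$ intervals of $\mathcal D_i$ inside some $Q\in\mathcal D_{i-i_0}$. Let $\operatorname{av}_j$ denote the average over the intervals $J\in\mathcal D_j$ with $J\subset Q$. Define

$$\hat B_{ij}(Q)=n\operatorname{av}_j|\hat\beta_J^{(i)}|^2,\qquad \hat t_i(Q)=\min_{i<j\le i_1}2^{(j-i)/p}\{1+\hat B_{ij}(Q)\}, \tag{2.2}$$

$$\tilde g[Y]=\Pi_{i_0}Y+\sum_{i=i_0}^{i_1-1}\ \sum_{Q\in\mathcal D_{i-i_0}}1\{\hat B_{ii}(Q)>c\,\hat t_i(Q)\}\sum_{I\in\mathcal D_i,\,I\subset Q}\hat\beta_I^{(i)}\cdot\psi_I . \tag{2.3}$$

The class $\mathcal H$ contains arbitrarily large polynomials, so we center the data before truncating. Let $\hat P$ be the polynomial $\Pi_0Y$ with its coefficients rounded to the nearest integers. Our estimator is

$$\hat g=\hat P+\big[\tilde g[Y-\hat P]\big]_q . \tag{2.4}$$

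The choice of $p$ and $c$ is given in Section 3. The numerical exponents are chosen for the asymptotic proof and are not tuned for practice.

### 2.2. The Class of Functions, $\mathcal H$

Let $0\le s_1\le s_2\le N$, $s_2>0$, $\gamma,C_3\ge0$, $C_1,C_2>0$ and $v\ge1$. The following class comes from [12].

**Definition 2.1.** A measurable function $g$ on $[0,1]$ belongs to $\mathcal H=\mathcal H(s_1,s_2,\gamma,C_1,C_2,C_3,N,v)$ if for each $i\ge0$ there is a set $S_i$ of at most $C_32^{i\gamma}$ integers with the following property. For each $0\le j<2^i$, some polynomial $P$ with $P(j2^{-i})=g(j2^{-i})$ satisfies, on $[j2^{-i},(j+v)2^{-i}]\cap[0,1]$,

$$|g-P|\le C_12^{-is_1}\quad\text{if }j\in S_i,\qquad |g-P|\le C_22^{-is_2}\quad\text{if }j\notin S_i .$$

Call the $j$th interval of $\mathcal D_i$ *singular* if $j\in S_i$. Put

$$\nu=1-\frac{\gamma}{2s_1+1},\qquad \kappa=\nu-\alpha=\frac1{2s_2+1}-\frac\gamma{2s_1+1}.$$

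**Lemma 2.1.** *Let $g\in\mathcal H$, $i\le i_1$ and $I\in\mathcal D_i$. Put $s=s_1$ if $I$ is singular and $s=s_2$ otherwise. Then $\sup_I|g-\Pi_ig|\le C2^{-is}$ and $|\beta_I|^2\le C2^{-i(2s+1)}$. Consequently,*

$$\|g-\Pi_ig\|^2+\sum_{I\in\mathcal D_i}|\beta_I|^2\le C\big(2^{-2is_2}+C_32^{-i(2s_1+1)\nu}\big). \tag{2.5}$$

**Proof.** On $I$, the projection $\Pi_i$ reproduces polynomials and is bounded in supremum norm, by (2.1). Also $|\beta_I|^2\le\|(g-P)1_I\|_n^2$ for every polynomial $P$. Take $P$ from Definition 2.1, and sum over $I$. ∎

### 2.3. The Class of Errors, $\mathcal E$

A *mixing rate* is a nonincreasing sequence $r=(r_k)_{k\ge1}$ in $[0,1]$ tending to zero. For $\sigma>0$, let $\mathcal E(\sigma,r)$ be the class of centered sequences with $E\varepsilon_m^2\le\sigma^2$ and $\rho(k)\le r_k$ for all $m,k$. Define

$$V(m)=\sup_{\mathcal E(1,r)}\frac{E(\varepsilon_1+\dots+\varepsilon_m)^2}{m},\qquad R_n=\min_{1\le m\le n}\Big\{\Big(\frac mn\Big)^{2s_2}+\frac{V(m)}m\Big\}. \tag{2.6}$$

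To construct errors, say that vectors $(y_t)$ in a real Hilbert space satisfy the *angle condition* if, for all $m$ and $k$,

$$|\langle u,u'\rangle|\le r_k|u||u'|\quad\text{whenever }u\in\operatorname{span}\{y_t:t\le m\},\ u'\in\operatorname{span}\{y_t:t\ge m+k\}.$$

Members of $\mathcal E(1,r)$ satisfy it in $L^2(P)$. It is preserved by shifts, by multiplying each $y_t$ by a scalar, and, by the Cauchy–Schwarz inequality, by orthogonal sums of sequences. Expanding in a basis shows that it is also preserved by $y_t\mapsto y_t\otimes z_t$, for arbitrary vectors $z_t$.

The Kolmogorov–Rozanov theorem [16] states that the maximal correlation of two jointly Gaussian families equals the supremum of the correlations of their linear combinations. Hence, if the angle condition holds and $|y_t|\le1$, the centered Gaussian sequence with covariances $\langle y_s,y_t\rangle$ belongs to $\mathcal E(1,r)$.

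The next lemma uses classical arguments: dyadic doubling as in [3,14], and analytic approximation of a spectral density as in [13].

**Lemma 2.2.** *We have $1\le V(m)\le m$, and $V(m)/2\le V(m')\le4(m'/m)V(m)$ for $m\le m'$. With $\Lambda(m)=\sum_{j\ge0:\,2^j\le m}r_{2^j}$,*

$$\Lambda(m)/100-C\le\log V(m)\le4\Lambda(m)+C. \tag{2.7}$$

*In particular $V(m)=m^{o(1)}$, and $n^{-\alpha}\le R_n\le CV(n)n^{-\alpha}$.*

**Proof.** The function $F(m)=\sqrt{mV(m)}$ is nondecreasing and subadditive, and $F(1)=1$. Concatenating orthogonal copies gives $F(km)^2\ge kF(m)^2$. These facts prove the first sentence.

Split $2^{j+1}$ terms into halves and remove the first $k=2^{\lfloor j/4\rfloor}$ terms of the second half. This gives $F(2^{j+1})\le\sqrt{2(1+r_k)}\,F(2^j)+k$. Since $F(2^j)\ge2^{j/2}$,

$$V(2^{j+1})\le(1+r_k)(1+2^{-j/4})^2V(2^j).$$

Iteration proves the upper bound in (2.7).

For the lower bound, let

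$$D_j(z)=2^{-j}\sum_{t=0}^{2^j-1}z^t,\qquad a_j=\frac{r_{2^{j+1}}}{100},\qquad G=\prod_{j\ge1:\,2^{j+2}\le m}(1+a_jD_j).$$

For $z=e^{\mathrm i\lambda}$ with $0<|\lambda|\le\pi$, we have $|D_j|\le\min\{1,\pi/(2^j|\lambda|)\}$ and $|\operatorname{Im}D_j|\le2^j|\lambda|$. Thus $\sum_j|\operatorname{Im}D_j|<9$ and $\log|G|\le\{2+\log_2(\pi/|\lambda|)\}/100$. In particular, $\int|G|^2d\lambda\le C$.

Given $k$, write $G=G_1G_2$, where $G_1$ contains the factors with $2^{j+1}\le k$. Then $\deg G_1<k$. Since $|\arg(1+a_jD_j)|\le2a_j|\operatorname{Im}D_j|$, we also have $|\arg G_2^2|\le r_k$. So $H=|G_1|^2G_2^2$ contains only powers $z^t$ with $t>-k$, and $\big||G|^2-H\big|\le r_k|G|^2$.

If the trigonometric polynomials $u$ and $u'$ contain only powers $t\le0$ and $t\ge k$ respectively, then $\int\bar uu'H=0$. Therefore

$$\Big|\int\bar uu'|G|^2\Big|\le r_k\int|u||u'||G|^2 .$$

By the Cauchy–Schwarz inequality, the moving average with transfer function $G$ satisfies the angle condition. Its variance is bounded. As $\deg G<m/2$, at least $m/2$ coefficients of $G(z)(1+\dots+z^{m-1})$ equal $G(1)$. Hence $V(m)\ge C^{-1}G(1)^2=C^{-1}\prod(1+a_j)^2$, which proves (2.7).

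For the bounds on $R_n$, use $V\ge1$ in one direction and $m=\lceil n^\alpha\rceil$ in the other. ∎

## 3. Main Results

Fix $\sigma>0$ and a mixing rate $r$. All parameters of $\mathcal H$ are fixed except $C_3$, which may grow with $n$. Conditions (C) are as follows. We require $\gamma<(2s_1+1)/(2s_2+1)$, that is, $\kappa>0$. For some $0<\delta<\min(\kappa,\alpha)$ we require

$$C_3=O(n^{\kappa-\delta}),$$

and, for all large $n$,

$$50/\delta\le p\le\sqrt{\log n},\qquad r_q\le p^{-p}. \tag{3.1}$$

Finally, $c$ is a constant with $c\ge24A$, where $A=A(N)$ is given by Lemma 3.2.

There are two simple ways to satisfy (3.1).

* A fixed power of two $p\ge50/\delta$ works for every mixing rate.
* The largest power of two not exceeding $\log\log\log n$ works for every $\delta$, provided that $r_k=O((\log k)^{-b})$ for some $b>0$. This includes all rates with $\sum_jr_{2^j}<\infty$. The estimator then depends only on $n$ and $N$.

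**Theorem 3.1.** *Assume conditions (C), and let $\hat g$ be given by (2.4).*

*(i) There is a constant $K$ such that, for all large $n$,*

$$\sup_{\varepsilon\in\mathcal E(\sigma,r)}\ \sup_{g\in\mathcal H}E\|\hat g-g\|^2\le KR_n .$$

*(ii) Fix $\eta,M_0>0$. For every $\varepsilon\in\mathcal E(\sigma,r)$ with $\sup_mE|\varepsilon_m|^{2+\eta}\le M_0$, the same bound on $\sup_{g\in\mathcal H}E\|\hat g-g\|^2$ holds with $V$ replaced in (2.6) by*

$$V_\varepsilon(m)=1+\frac1m\sup_{t\ge0,\ k\le m}E(\varepsilon_{t+1}+\dots+\varepsilon_{t+k})^2 .$$

*Here $K$ also depends on $\eta$ and $M_0$. In particular, the rate is $n^{-\alpha}$ if $V_\varepsilon$ is bounded.*

**Proof.** Write $\bar V=V$ in case (i) and $\bar V=V_\varepsilon$ in case (ii), and let $\bar R_n$ be the corresponding minimum in (2.6). In both cases $1\le\bar V\le CV$, and $\bar V(m')\le8\bar V(m)$ for $m\le m'\le2m$. Thus

$$n^{-\alpha}\le\bar R_n\le n^{-\alpha+o(1)}. \tag{3.2}$$

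We use one direct consequence of (2.6). Suppose that each $\xi_m$ is a centered function of $\varepsilon_m$ with variance at most $\sigma_0^2$, and that $|f|\le C_N|J|^{-1/2}1_J$ for some $J\in\mathcal D_j$, $j\le i_1$. Then

$$E\Big(n^{-1/2}\sum_m\xi_mf(x_m)\Big)^2\le C\sigma_0^2V(\lceil m_j\rceil). \tag{3.3}$$

**Part (a). Reduction to bounded functions.** Let $\Delta=\sup|\Pi_0\varepsilon|$. By (2.1) and (3.3), $E\Delta^2\le CV(n)/n$. Lemma 2.1 gives $\sup|g-\Pi_0g|\le C$.

If $\Delta>1$, then $|\hat g-g|\le Cq\Delta$. This event contributes at most $Cq^2V(n)/n=o(n^{-\alpha})$ to the risk.

If $\Delta\le1$, then $\hat P$ belongs to the nonrandom set $\mathcal P$ of polynomials with integer coefficients within uniform distance $N+1$ of $\Pi_0g$. This set has at most $C_N$ elements. For $P\in\mathcal P$ we have $g-P\in\mathcal H$ and $|g-P|\le C\le q$, so the outer truncation in (2.4) cannot increase the error. On this event,

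$$\|\hat g-g\|^2\le\sum_{P\in\mathcal P}\|\tilde g[Y-P]-(g-P)\|^2 .$$

It therefore suffices to bound the risk of $\tilde g=\tilde g[Y]$ for $g\in\mathcal H$ with $|g|\le C$. We assume this from now on.

**Part (b). Properties of the noise coefficients.** We first need a Rosenthal-type inequality. Such inequalities are known for moments of fixed order [20]. Here the order may grow with $n$.

**Lemma 3.1.** *Let $X_1,\dots,X_M$, $M\le n$, be centered functions of the errors in successive disjoint nonempty intervals of indices. For $u\in\{2,4,8,\dots,p\}$,*

$$\Big\|\sum_kX_k\Big\|_u\le q^3\mathcal M_u,\qquad \mathcal M_u=\max_{u'\in\{2,4,8,\dots,u\}}\Big(\sum_kE|X_k|^{u'}\Big)^{1/u'}.$$

**Proof.** Split the indices $k$ into residue classes modulo $q$. It is enough to prove the bound $q^2\mathcal M_u$ for each class. Within a class, past and future have maximal correlation at most $r_q\le p^{-p}$.

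Pad the class with zeros to length $2^{d_0}$, where $d_0=\lceil\log_2n\rceil$. Divide it into consecutive groups of $2^d$ terms, and put $A_u(d)=(\sum E|S|^u)^{1/u}$, where $S$ runs over the group sums. Clearly $A_2(d+1)\le(1+r_q)^{1/2}A_2(d)$.

Let $u\ge4$. For adjacent group sums $U,U'$, bound $|U+U'|$ by the sum of $\max(|U|,|U'|)$ and $\min(|U|,|U'|)$. The $u$th power of the maximum is at most $|U|^u+|U'|^u$. For the minimum,

$$E\min(|U|,|U'|)^u\le E|UU'|^{u/2}\le E|U|^{u/2}E|U'|^{u/2}+r_q\big(E|U|^uE|U'|^u\big)^{1/2}.$$

Summing over pairs and applying Minkowski's inequality gives

$$A_u(d+1)\le A_u(d)+\{A_{u/2}(d)^u+r_qA_u(d)^u\}^{1/u}\le(1+1/p)A_u(d)+A_{u/2}(d).$$

By induction, $A_u(d)\le(1+1/p)^d(d+1)^{\log_2u-1}\mathcal M_u$. Finally, $(1+1/p)^{d_0}\le2q^{3/2}$, while $(d_0+1)^{\log_2p}=\exp\{O((\log\log n)^2)\}$ and $q\ge\exp\sqrt{\log n}$. The product is at most $q^2$ for large $n$. ∎

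Fix $i_0\le i<i_1$ and $Q\in\mathcal D_{i-i_0}$. Put

$$\xi_m=[Y_m]_{\tau_i}-E[Y_m]_{\tau_i},\qquad \zeta(f)=n^{-1/2}\sum_m\xi_mf(x_m).$$

Truncation is 1-Lipschitz, so $E\xi_m^2\le\sigma^2$. For $J\in\mathcal D_j$ with $i\le j\le i_1$, write

$$\sqrt n\,\hat\beta^{(i)}_J=b_J+Z_J,\qquad Z_J=\zeta(\psi_J),\qquad w_j=\operatorname{av}_jE|Z_J|^2 .$$

The vector $b_J$ is nonrandom. Since $|E[Y_m]_{\tau_i}-g(x_m)|\le EY_m^2/\tau_i$, Bessel's inequality gives

$$|b_J-\sqrt n\beta_J|^2\le Cm_j/\tau_i^2\le Cq^{-2}\le1. \tag{3.4}$$

Moreover,

$$w_j\le C\bar V(\lceil m_j\rceil). \tag{3.5}$$

In case (i) this is (3.3). In case (ii), write $\xi_m=\varepsilon_m+\xi_m'$, where $E\xi_m'^2\le C\tau_i^{-\eta}\le Cm_j^{-\eta/2}$. By (3.3) and $V(m)=m^{o(1)}$, the contribution of $\xi'$ is bounded. Summation by parts and the total variation bound for $\psi_J$ show that the contribution of $\varepsilon$ is at most $CV_\varepsilon(\lceil m_j\rceil)$.

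The next lemma justifies the threshold (2.2).

**Lemma 3.2.** *There is a constant $A$, depending only on $N$, such that for large $n$,*

$$1+w_i\le A\,2^{(j-i)/p}(1+w_j),\qquad i<j\le i_1 .$$

**Proof.** Let $J\in\mathcal D_j$ have halves $J'$ and $J''$, in either order. Let $f=P1_{J'}$ with $P$ a polynomial. We claim that

$$E\zeta(f)^2\le C_N\|f\|_n^2(1+E|Z_J|^2). \tag{3.6}$$

There is a unique polynomial $P''$ such that $\langle P''1_{J''},P_0\rangle_n=\langle f,P_0\rangle_n$ for all polynomials $P_0$. Taking $P_0=P''$ and using (2.1) gives $\|P''1_{J''}\|_n\le C_N\|f\|_n$. Thus $\psi=f-P''1_{J''}$ belongs to $\mathcal W_J$, and

$$\|\psi\|_n\le C_N\|f\|_n,\qquad E\zeta(\psi)^2\le\|\psi\|_n^2E|Z_J|^2 .$$

Write $\zeta(\psi)=\zeta(f)+U_0+U_1$. Here $U_0$ contains the $q$ terms of $J''$ nearest to $J'$, and $U_1$ contains the remaining terms of $J''$. Since $m_j\ge q^3$,

$$\|U_0\|_2\le C_N\sigma q\,m_j^{-1/2}\|\psi\|_n\le\|\psi\|_n .$$

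The correlation of $\zeta(f)$ and $U_1$ is at most $r_q\le1/2$ in absolute value. Hence $E\zeta(f)^2\le2E(\zeta(f)+U_1)^2=2E(\zeta(\psi)-U_0)^2$, which proves (3.6).

Now let $I\in\mathcal D_i$ and $h=j-i$. Split $\psi_{I,a}$ over the halves of the $2^h$ intervals $J\in\mathcal D_j$ inside $I$. Each piece $f$ is of the form just considered, with $\|f\|_n^2\le C_N2^{-h}$.

Distinct left halves are more than $q$ indices apart. By repeated pairing, the variance of the sum of their contributions is at most $(1+r_q)^h\le2^{h/p}$ times the sum of the variances. The same holds for the right halves. By (3.6),

$$E|Z_I|^2\le C_N2^{h/p}\,2^{-h}\sum_{J\in\mathcal D_j,\,J\subset I}(1+E|Z_J|^2).$$

Averaging over $I\subset Q$ proves the lemma. ∎

**Part (c). The loss on one block.** Let $h=j-i\ge0$. The summands of a coordinate of $Z_J$ are bounded by $Cq2^{h/2}$, and their variances add up to at most $\sigma^2$. Lemma 3.1 gives

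$$\|Z_J\|_u\le Cq^42^{h(1/2-1/u)},\qquad u=2,4,8,\dots,p,$$

with $C$ independent of $u$.

Put $\bar b_j^2=\operatorname{av}_j|b_J|^2$. There are $l2^h$ intervals $J$ in this average. For $u=2,4,8,\dots,p/2$ it follows that

$$\Big(\sum_JE\big||Z_J|^2-E|Z_J|^2\big|^u\Big)^{1/u}\le Cq^82^h\sqrt l,\qquad \Big(\sum_JE|b_J\cdot Z_J|^u\Big)^{1/u}\le Cq^42^h\sqrt l\;\bar b_j .$$

A second application of Lemma 3.1, together with $l\ge q^{40}$, yields

$$\big\|\operatorname{av}_j|Z_J|^2-w_j\big\|_{p/2}\le Cq^{-9},\qquad \big\|\operatorname{av}_j\,b_J\cdot Z_J\big\|_{p/2}\le Cq^{-9}\bar b_j .$$

By Markov's inequality, each of the inequalities

$$\big|\operatorname{av}_j|Z_J|^2-w_j\big|\le\tfrac14,\qquad |\operatorname{av}_j\,b_J\cdot Z_J|\le\tfrac12\bar b_j \tag{3.7}$$

fails with probability at most $(q^{-8})^{p/2}\le n^{-4}$. Let $\Omega_n$ be the event that (3.7) holds for all $(i,Q,j)$. Then $P(\Omega_n^c)\le2n^{-3}\log_2n$.

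Work on $\Omega_n$, and put $B_j=n\operatorname{av}_j|\beta_J|^2$. We have

$$\hat B_{ij}\ge\bar b_j^2-\bar b_j+w_j-\tfrac14\ge w_j-\tfrac12 .$$

This and (3.4) give

$$\tfrac12(1+w_j)\le1+\hat B_{ij}\le5(1+B_j+w_j). \tag{3.8}$$

Let $d=n\operatorname{av}_i|\hat\beta_I^{(i)}-\beta_I|^2$. By (3.4), (3.7), Lemma 3.2 and (3.8),

$$d\le3(1+w_i)\le6A\hat t_i\le c\,\hat t_i/4 .$$

If the block is kept, then $\hat B_{ii}>4d$, so $B_i\ge d$ by the triangle inequality. If it is discarded, then $B_i\le2\hat B_{ii}+2d\le3c\,\hat t_i$.

The total squared coefficient error $L_i(Q)$ of the block equals $ld/n$ in the first case and $lB_i/n$ in the second. By (3.5) and (3.8), we obtain on $\Omega_n$ the oracle inequality

$$L_i(Q)\le\frac ln\min\Big\{B_i,\ C\min_{i<j\le i_1}2^{(j-i)/p}\big(B_j+\bar V(\lceil m_j\rceil)\big)\Big\}. \tag{3.9}$$

**Part (d). Decomposition of the risk.** By (2.1) and orthogonality,

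$$E\|\tilde g-g\|^2\le C(T_1+T_2+T_3+T_4),$$

where

$$T_1=\|g-\Pi_{i_1}g\|^2,\qquad T_2=E\|\Pi_{i_0}\varepsilon\|_n^2,$$

$$T_3=E\Big\{1_{\Omega_n^c}\sum_{i,Q}L_i(Q)\Big\},\qquad T_4=E\Big\{1_{\Omega_n}\sum_{i,Q}L_i(Q)\Big\}.$$

Let $m_*$ attain the minimum defining $\bar R_n$, and choose $i_*$ with $m_*\le m_{i_*}<2m_*$. Then

$$2^{-2s_2i_*}+2^{i_*}\bar V(\lceil m_{i_*}\rceil)/n\le C\bar R_n . \tag{3.10}$$

By (3.2), $m_*=n^{\alpha+o(1)}$, so $2^{i_*}=n^{1-\alpha+o(1)}$. Since $40/p\le0.8\delta$ and $\delta<\min(\alpha,1-\alpha)$, we have $i_0<i_*<i_1$. Conditions (C) also give

$$C_3n^{-\nu}=O(n^{-\alpha-\delta}). \tag{3.11}$$

*Bound for $T_1$.* We have $2^{-i_1}<2q^3/n$ and $0<\nu\le1$. By (2.5), (3.10) and (3.11),

$$T_1\le C(\bar R_n+q^3C_3n^{-\nu})\le C\bar R_n .$$

*Bound for $T_2$.* Apply (3.3) to an orthonormal polynomial basis on each interval of $\mathcal D_{i_0}$. This gives

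$$T_2\le ClV(n)/n\le n^{-1+0.8\delta+o(1)}=o(n^{-\alpha}).$$

*Bound for $T_3$.* Bessel's inequality gives $\sum_{I\in\mathcal D_i}|\hat\beta_I^{(i)}|^2\le\tau_i^2$. Thus $\sum_{i,Q}L_i(Q)\le Cq^2n$ always, and $T_3=o(n^{-1})$.

*Bound for $T_4$.* Let $i'$ be the least integer with $i'\ge i_*$ and $2^{i'(2s_1+1)}\ge n$. Since $s_1\le s_2$, we have $2^{i'}\le n^{1/(2s_1+1)+o(1)}$. By the first bound in (3.9) and by (2.5), the levels $i\ge i'$ contribute at most

$$C(2^{-2s_2i_*}+C_3n^{-\nu})\le C\bar R_n .$$

At a level $i<i'$, call a block *irregular* if $Q$ contains a singular interval of level $\max(i,i_*)$, and *regular* otherwise. Each level has at most $C_32^{\gamma i'}$ irregular blocks. For these, take $j=i_1$ in (3.9). We have $2^{(i_1-i)/p}\le q$. As $g$ is bounded, both $B_{i_1}$ and $\bar V(\lceil m_{i_1}\rceil)$ are at most $Cq^3$. Hence $L_i(Q)\le Cq^{44}/n$. By (3.11), all irregular blocks together contribute at most

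$$C_3n^{-\nu+44/p+o(1)}\le n^{-\alpha-0.12\delta+o(1)}.$$

By the first bound in (3.9) and Lemma 2.1, the regular blocks with $i\ge i_*$ contribute at most $C\sum_{i\ge i_*}2^{-2is_2}\le C\bar R_n$.

For a regular block with $i<i_*$, take $j=i_*$. Lemma 2.1 and (3.10) give

$$L_i(Q)\le Cl\,2^{(i_*-i)/p}2^{-i_*}\bar R_n .$$

Level $i$ has $2^i/l$ blocks, so the total is at most

$$C\bar R_n\sum_{i<i_*}2^{-(i_*-i)(1-1/p)}\le C\bar R_n .$$

The four bounds prove Theorem 3.1. ∎

The rate $R_n$ cannot be improved, even for Gaussian errors with a known law and functions without irregularities. Below, $\inf_{\check g}$ ranges over all estimators.

**Theorem 3.2.** *For every mixing rate $r$ there is $K'>0$ with the following property. For each $n\ge2$, some stationary Gaussian sequence in $\mathcal E(\sigma,r)$ satisfies*

$$\inf_{\check g}\sup_{g\in\mathcal H}E\|\check g-g\|^2\ge K'R_n .$$

*This holds for every $C_3\ge0$.*

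**Proof. Part (a). The errors.** Fix $1\le m\le n$. Choose vectors $y_1,\dots,y_m$ of norm at most 1 that satisfy the angle condition and $|\sum y_t|^2\ge mV(m)/2$. Put $y_t=0$ for all other $t\in\mathbb Z$.

The sequence $y_t'=m^{-1/2}\bigoplus_{s\in\mathbb Z}y_{t-s}$ is stationary, has norms at most 1, and satisfies the angle condition. Its spectral density with respect to $d\lambda/2\pi$ is

$$f_0(\lambda)=m^{-1}\Big|\sum_te^{\mathrm it\lambda}y_t\Big|^2 .$$

This is a trigonometric polynomial of degree less than $m$, with $f_0(0)\ge V(m)/2$. Treating the sine and cosine parts separately gives $f_0\le2V(m)$. Bernstein's inequality, $\sup|f_0'|\le m\sup|f_0|$, then shows that $f_0\ge V(m)/4$ for $|\lambda|\le1/(8m)$.

Tensor $y_t'$ with unit vectors $z_t$ satisfying $\langle z_s,z_t\rangle=(1-1/m)^{|s-t|}$. This convolves $f_0$ with a Poisson kernel that is at least $m/(1+m^2|1-e^{\mathrm i\lambda}|^2)$. After multiplying by $\sigma$, we obtain a stationary Gaussian member of $\mathcal E(\sigma,r)$ whose spectral density satisfies

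$$f(\lambda)\ge\frac{C^{-1}V(m)}{1+m^2|1-e^{\mathrm i\lambda}|^2}. \tag{3.12}$$

**Part (b). The functions.** Fix a nonzero $\phi\in C_c^\infty(0,1)$. For $M=\lfloor n/m\rfloor$ and $\omega\in\{0,1\}^M$, put

$$g_\omega(x)=a\sum_{k=0}^{M-1}\omega_k\phi(nx/m-k),\qquad a^2=\eta_0\min\{(m/n)^{2s_2},V(m)/m\}.$$

If $2^{-i}\le m/n$, the Taylor polynomial on a window of Definition 2.1 has error at most $Ca(2^{-i}n/m)^N$. Otherwise the constant polynomial has error at most $Ca$. In either case the error is at most $C\sqrt{\eta_0}\,2^{-is_2}$. So $g_\omega\in\mathcal H$, with every $S_i$ empty, when $\eta_0$ is small.

Changing one coordinate of $\omega$ shifts the mean of the data by $b_t=\pm a\phi(t/m-k)$. Let $\Gamma$ be the covariance matrix of the errors. The Cauchy–Schwarz inequality in the spectral domain and (3.12) give

$$b^\top\Gamma^{-1}b=\sup_{y\ne0}\frac{(b^\top y)^2}{y^\top\Gamma y}\le\int\frac{|\sum_tb_te^{\mathrm it\lambda}|^2}{f(\lambda)}\frac{d\lambda}{2\pi}\le\frac C{V(m)}\sum_{t\in\mathbb Z}\{b_t^2+m^2(b_{t+1}-b_t)^2\}.$$

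The last expression is at most $Ca^2m/V(m)\le1$ for small $\eta_0$.

We use Assouad's lemma [21, Theorem 2.12] in the following form. If the bumps have disjoint supports and the laws for neighbouring $\omega$ have Kullback–Leibler divergence at most 1, then the minimax risk is at least an absolute constant times the sum of the squared norms of the bumps. The risk is therefore at least

$$C^{-1}\min\{(m/n)^{2s_2},V(m)/m\}. \tag{3.13}$$

Let $m'$ be the least positive integer with $(m'/n)^{2s_2}\ge V(m')/m'$. Then $2\le m'\le n$ and $R_n\le2(m'/n)^{2s_2}$. Taking $m=m'-1$ in (3.13) completes the proof. ∎

**Corollary 3.1.** *Under conditions (C), the minimax risk over $\mathcal H$ and $\mathcal E(\sigma,r)$ is of exact order $R_n$, and $\hat g$ attains it. This order is $n^{-\alpha}$ if and only if $\sum_jr_{2^j}<\infty$. If the series diverges, there is one stationary Gaussian sequence in $\mathcal E(\sigma,r)$, not depending on $n$, for which*

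$$n^\alpha\inf_{\check g}\sup_{g\in\mathcal H}E\|\check g-g\|^2\to\infty .$$

**Proof.** The first assertion combines Theorems 3.1 and 3.2. If the series converges, then $V$ is bounded by (2.7), so $R_n$ is of order $n^{-\alpha}$.

Otherwise, choose $m^{(k)}$ with $V(m^{(k)})\ge4^k$ for $k\ge1$. Add independent copies of the corresponding sequences from (3.12), with weights $2^{-k/2}$. The sum belongs to $\mathcal E(\sigma,r)$. For all $m\ge m^{(k)}$ it satisfies (3.12), and hence (3.13), with $2^k$ in place of $V(m)$. The choice $m=\lceil n^\alpha2^{k(1-\alpha)}\rceil$ gives a risk of at least $C^{-1}2^{k\alpha}n^{-\alpha}$ for large $n$. Since $k$ is arbitrary, the result follows. ∎

Theorem 3.1 does not cover $C_3=n^{\kappa-o(1)}$. The last theorem shows that no result for general ρ-mixing errors can do so, because such errors can imitate pairs of jumps.

**Theorem 3.3.** *Let $s_1=\gamma=0$ and $C_3=n^\kappa/\omega_n$, where $1\le\omega_n=n^{o(1)}$. There are a mixing rate $r$ and a strictly stationary sequence in $\mathcal E(\sigma,r)$, with moments of all orders and summable covariances, such that*

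$$R_n^{-1}\inf_{\check g}\sup_{g\in\mathcal H}E\|\check g-g\|^2\to\infty .$$

**Proof. Part (a). The errors.** Choose a nondecreasing function $a:[1,\infty)\to[4,\infty)$ tending to infinity so slowly that

$$a(4^x)\le2a(x),\qquad \log(\omega_n\log n)=o\big(\log n/a(n)\big). \tag{3.14}$$

A step function with sufficiently distant unit steps will do. Put

$$\mu(x)=\exp\Big(-\int_1^x\frac{a(t)}t\,dt\Big),\qquad \bar\mu(x)=\sum_{t\in\mathbb N,\ t\ge x}\mu(t).$$

For each finite nonempty interval $I$ of integers, let $X_I^+$ and $X_I^-$ be Poisson variables with mean $\mu(\operatorname{card}I)$, all independent. Define

$$\varepsilon_m=\theta\sum_{I\ni m}(X_I^+-X_I^-).$$

Since $\mu(x)\le x^{-4}$, this stationary centered sequence has all moments and summable covariances. Fix $0<\theta\le C_1$ so that its variance is at most $\sigma^2$.

**Part (b). The mixing rate.** Fix $k\ge1$. For integers $x,y\ge1$, let

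$$A_x^\pm=\sum_{t\ge0}X^\pm_{[1-x,\,t]},\qquad B_y^\pm=\sum_{t\le k}X^\pm_{[t,\,k+y-1]}.$$

The past $(\varepsilon_m)_{m\le0}$ depends on $A$ and on the intervals inside $(-\infty,-1]$. The future $(\varepsilon_m)_{m\ge k}$ depends on $B$ and on the intervals inside $[k+1,\infty)$. These two additional families are independent of each other and of $(A,B)$. So $\rho(k)$ is at most the maximal correlation of $A$ and $B$.

Each of $A$ and $B$ is an independent Poisson family with means $\bar\mu$. For equal signs, $A_x^\pm$ and $B_y^\pm$ share one summand, of mean $\mu(x+y+k-1)$. Let $\mathcal K$ act on each sign with the kernel

$$\mathcal K(x,y)=\frac{\mu(x+y+k-1)}{\sqrt{\bar\mu(x)\bar\mu(y)}} .$$

We use the usual exponential vectors of Poisson analysis [17]. For finitely supported real $f=(f_x^\pm)$, put

$$e_A(f)=\prod_{x,\pm}\big(1+f_x^\pm/\sqrt{\bar\mu(x)}\big)^{A_x^\pm}\exp\big(-f_x^\pm\sqrt{\bar\mu(x)}\big),$$

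and define $e_B(f)$ in the same way. These variables have mean 1 and span dense subspaces of $L^2(\sigma(A))$ and $L^2(\sigma(B))$. The Poisson generating function gives

$$Ee_A(f)e_A(f')=Ee_B(f)e_B(f')=e^{\langle f,f'\rangle},\qquad Ee_A(f)e_B(f')=e^{\langle f,\mathcal Kf'\rangle}.$$

For finite sums $U=\sum c_se_A(f_s)$ and $U'=\sum c'_se_B(f_s')$, it follows that

$$\operatorname{cov}(U,U')=\sum_{d\ge1}\frac1{d!}\Big\langle\sum_sc_sf_s^{\otimes d},\ \mathcal K^{\otimes d}\sum_sc_s'(f_s')^{\otimes d}\Big\rangle .$$

The variances have the same form with the identity in place of $\mathcal K$. Hence $\rho(k)\le\min(1,\|\mathcal K\|_{\rm op})$.

To bound this norm, note that $a(2x)\le2a(x)$, so

$$\bar\mu(x)\ge\int_x^{2x}\mu(t)\,dt\ge \frac{x\mu(x)}{4a(x)}.$$

Let $x\le y$ and $z=x+y+k-1$, so that $z\ge2x$. Then $\mu(z)/\mu(y)\le(y/z)^4$ and $\mu(z)/\mu(x)\le(x/z)^42^{4-a(z/2)}$. Therefore

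$$\mathcal K(x,y)\le Ca(z)2^{-a(z)/4}\frac{(xy)^{3/2}}{z^4}\le\frac{C}{a(k)^2(x+y)} .$$

The kernel is symmetric, and by Hilbert's inequality the matrix $(1/(x+y))$ is bounded on $\ell^2$. We may thus take $r_k=\min\{1,Ca(k)^{-2}\}$.

If $2^j\ge\log n$, then $a(2^j)\ge a(n)/2$. So (2.7) and (3.14) give

$$\log V(n)\le C\log\log n+C\log n/a(n)^2=o\big(\log n/a(n)\big). \tag{3.15}$$

**Part (c). The Bayes risk.** Put

$$L=\lfloor n^{\alpha/(2a(n))}\rfloor,\qquad M=\lfloor C_3/(2v+2)\rfloor,\qquad D=\lfloor n/(LM)\rfloor .$$

Here $\kappa=1-\alpha$, $L\le n^{\alpha/8}$ and $\mu(L)\ge L^{-a(n)}\ge n^{-\alpha/2}$. Thus $D\to\infty$ and $D\mu(L)\to\infty$.

Divide the first $MDL$ indices into $M$ groups, each made of $D$ slots of $L$ consecutive indices. Independently in each group, choose a slot $I^*$ uniformly at random. Let $g=\theta$ on the corresponding intervals of length $L/n$ in $[0,1]$, and $g=0$ elsewhere. This function has at most $2M$ jumps. Each jump meets at most $v+1$ windows of any level, so $g\in\mathcal H$.

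Reveal the counts $X_I'=X_I^++1\{I=I^*\}$ for all slots $I$, together with all the other Poisson variables. These determine the data, so revealing them can only reduce the Bayes risk. Within a group, the posterior probability of slot $I$ is $\pi_I=X_I'/\sum_{I'}X_{I'}'$. Moreover,

$$E\sum_I\pi_I^2=E\pi_{I^*}=E\frac{1+X^+_{I^*}}{1+\sum_IX_I^+}\le\frac1{D\mu(L)}+\frac1D\to0 .$$

The Bayes risk is therefore at least

$$M\theta^2\frac Ln\Big(1-E\sum_I\pi_I^2\Big)\ge C^{-1}n^{-\alpha}L/\omega_n .$$

On the other hand, $R_n\le CV(n)n^{-\alpha}$. By (3.14) and (3.15), $L/(\omega_nV(n))\to\infty$. This proves the theorem. ∎

**Remark 3.1.** In [11] the condition on the irregularities is printed as $C_3=O(n^{\kappa+\delta})$ for all $\delta>0$. Read literally, it is too weak even for independent normal errors.

To see this, take $\gamma=0$, $N\ge2$, $0<s_1<\min(1,s_2)$ and $C_3=n^\kappa\log n$. Let $i$ be the largest integer with $(v+1)(2^{i+1}+1)\le C_3$. Consider sums of symmetric tents of height $(2^i/n)^{1/2}$ on intervals of $\mathcal D_i$. Their Hölder constants of order $s_1$ tend to zero, and at each level they are linear on all but at most $C_3$ windows. So they belong to $\mathcal H$ for large $n$. Assouad's lemma then gives a minimax risk of at least $C^{-1}2^i/n$, which is of order $n^{-\alpha}\log n$.
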